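\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{An unbounded saving in the minimal width of deep and periodic convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least width at which deep networks approximate every continuous map $\R^n\to\R^m$ uniformly on compact sets. For $m\le 2n$ the standard upper bound is $\min\{n+m,2n+1\}$, up to an additive constant depending on the activation. We prove that this bound can be lowered by an amount that tends to infinity for almost all such pairs $(n,m)$. In particular, if $\Delta$ is the distance from $n$ to the nearest power of two, then width $2n-\frac12\log_2\Delta+O(\log\log\Delta)$ suffices for maps $\R^n\to\R^n$. This holds for ReLU, leaky ReLU and the other usual activations, and also for the period of a single-channel periodic CNN. The proof reduces the problem to finding a nowhere zero section of a vector bundle over a manifold of double points. The section is obtained from an effective form of Lin's theorem in stable homotopy theory.
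\end{abstract}

\section{Introduction}

The width of a neural network limits what it can carry from one layer to the next, and depth does not compensate for a width that is too small. This limit is built into the periodic convolutional neural network (CNN) of Liu \cite{Liu}, whose layers have one channel on a cycle of $d$ sites. Liu asks how many linear variables such a network can handle. For vector-valued targets this is, up to an additive error of one, the minimal width problem: \emph{what is the least width at which deep networks approximate every continuous map $\R^n\to\R^m$ uniformly on compact sets?}

There are two general constructions. One stores the input beside the output and uses width $n+m$. The other perturbs the target into an embedding by general position and uses width about $\max\{2n+1,m\}$. For $1\le m<2n$, let $2^r$ be the largest power of two not exceeding $2n-m$, and put
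\[
\Delta(n,m)=\dist(n,2^r\Z).
\]
Thus $\Delta(n,n)$ is the distance from $n$ to the nearest power of two.

Our main result, Theorem~\ref{main}, improves on both constructions: \textbf{for every integer $q\ge1$, if
\[
\Delta(n,m)\ge 48\,(q+5)^3\,4^{q+5},
\]
then leaky ReLU networks of width $2n-q$ and ReLU networks of width $2n-q+1$ are universal.} Periodic CNNs of period $2n-q+2$ then approximate all maps of $n$ linear variables with $m$ outputs.

For $m=n$ and a set of $n$ of density one, the saving over $n+m$ is therefore at least $(\frac12-o(1))\log_2 n$. So the minimal width is not within any constant of $\min\{n+m,2n+1\}$, even when $m\le n$. The result is an upper bound and is of use only in high dimension. We do not determine the minimal width exactly.

Section 2 defines the networks and states the results that we quote. Section 3 proves the main theorem and transfers it to periodic CNNs. Section 4 lists open questions.

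The bound $n+m$ for ReLU networks is due to Hanin and Sellke \cite{HS}, who showed that it is sharp for $m=1$. Hwang \cite{Hwang} related the problem to embeddings, proved the general position bound, and showed that width $4$ is necessary for $n=m=2$. Kim, Min and Park \cite{KMP} showed that width $m+1$ is necessary for $n<m\le 2n$. Chu and Weinkove \cite{CW} proved that $n+m$ is sharp for $n\in\{2,3,4,7,8\}$ and $m\le n$. They expected it to fail for some $m\le n$. Our theorem shows that for $m=n$ failure is typical, and that the gap is unbounded. On the topological side, double point obstructions to lifting maps to embeddings are studied in \cite{RS,Mel}. Our contribution is to show that the obstruction vanishes for \emph{every} map, in an unbounded range of dimensions below general position.

\section{Network Architectures}

We first describe fully connected networks and the topological results used to study them, and then the periodic CNN.

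\subsection{Prelims}

\begin{defn}
A network with activation $\sigma$ is a map $A_J\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_j$ are affine and $\sigma$ acts coordinatewise. Its width is the largest dimension of a hidden layer. Let $w_\sigma(n,m)$ be the least width for which such networks, of arbitrary depth, approximate every continuous map $\R^n\to\R^m$ uniformly on compact sets.

Let $w(n,m)$ be the least $w\ge m$ such that every continuous map $[0,1]^n\to\R^m$ is a uniform limit of the first $m$ coordinates of smooth embeddings $[0,1]^n\to\R^w$.
\end{defn}

\begin{thm}[Hwang \cite{Hwang}]\label{hwang}
We have $w_\sigma(n,m)\le w(n,m)+\alpha$. Here $\alpha=0$ for leaky ReLU, $\alpha=1$ for ReLU, and $\alpha=2$ for every continuous nonpolynomial $\sigma$ that is $C^1$ with nonzero derivative near some point.
\end{thm}

In \cite{Hwang} the slope of the leaky ReLU may vary between layers. A fixed slope gives the same minimal width \cite{YZZ}.

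\begin{thm}\label{embed}
Suppose that $2w\ge3(n+1)$.
\begin{enumerate}
\item \emph{(Repov\v{s}--Skopenkov \cite{RS})} Let $K$ be a finite $n$-dimensional polyhedron and $f:K\to\R^w$ a piecewise linear map. Let
\[
X=\{(x,y)\in K^2:x\ne y\},\qquad X_f=\{(x,y)\in K^2:f(x)\ne f(y)\}.
\]
Suppose that a map $X\to S^{w-1}$ is equivariant for the exchange and antipodal involutions, and that its restriction to $X_f$ is equivariantly homotopic to $(f(x)-f(y))/|f(x)-f(y)|$. Then $f$ is a uniform limit of embeddings.
\item \emph{(Haefliger \cite{Hae})} Every topological embedding of a closed smooth $n$-manifold in $\R^w$ is a uniform limit of smooth embeddings.
\end{enumerate}
\end{thm}

For a real vector bundle $\xi$ over a finite complex $M$, write $e(\xi)\in\pi^0(M^{-\xi})$ for its stable cohomotopy Euler class. Write $H=H\F$, and let $A_*=\F[\xi_1,\xi_2,\dots]$ be the dual Steenrod algebra. The $E_2$-term of the Adams spectral sequence of $Y$ is denoted by $\Ext^{j,c}(Y)=\Ext^{j,c}_{A_*}(\F,H_*Y)$.

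\begin{thm}\label{classical}
\leavevmode
\begin{enumerate}
\item \emph{(\cite[Part II, \S4]{CJ})} If $\xi$ has rank $k$, $\dim M<2(k-1)$ and $e(\xi)=0$, then $\xi$ has a nowhere zero section.
\item \emph{(Adams \cite{Adams})} If a finite spectrum $Y$ has cells only in dimensions $\ge-c$ and $H^*Y$ has no $Sq^1$-homology, then $\Ext^{j,j}(Y)=0$ for $2j>c+2$.
\end{enumerate}
\end{thm}

\subsection{Periodic CNN}

We use the architecture of \cite{Liu}, with several outputs allowed.

\begin{defn}
Fix a period $d$ and a filter size $s$ with $2\le s\le d/2$. A periodic CNN computes $h^{(0)}(x)=x\in\R^d$ and
\[
h^{(j)}(x)=\relu\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J.
\]
Here $T^{(j)}$ is circular convolution with a filter supported in $\{0,\dots,s\}$, and the middle $d-2s$ entries of $b^{(j)}$ are equal. The output is a linear map $\R^d\to\R^m$ applied to $h^{(J)}(x)$.
\end{defn}

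\section{Main Result}

After a perturbation, the unordered pairs of points on which a map from $n$ to $m$ variables takes the same value form a manifold $M$ of dimension $D=2n-m$. The two orderings of a pair define a line bundle $\lambda$ over $M$. To separate all these pairs with $k$ extra coordinates, we need a nowhere zero section of the $k$-fold sum $k\lambda$. General position gives one for $k=D+1$. We shall find one for $k=D-q$.

Section 3.1 shows that a stable homotopy class has high Adams filtration if its equivariant square is sufficiently divisible. Section 3.2 proves this divisibility for the Euler class, using the tangent bundle of $M$, and deduces that the section exists. The remaining subsections return to networks.

Fix $q\ge1$ and set
\[
Q=q+5,\quad \nu=\lceil q/2\rceil+2,\quad \ell=2\nu,\quad g_0=4\nu Q^2+1,\quad G=g_0+2q+\ell .
\]
Let $L_0$ be the least power of two greater than $G$, and put $p=2^\ell$ and $L=pL_0$. Then $\ell\le Q$ and $G\le3Q^3$, so
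\begin{equation}\label{const}
8pL\le 48\,Q^3\,4^Q .
\end{equation}

\subsection{An effective form of Lin's theorem}

Let $C$ be the group of order two, $\tau$ its sign representation, and $a:S^{-\tau}\to S^0$ the Euler class. For a spectrum $Z$, let $NZ$ be its norm \cite{HHR}. This is the $C$-spectrum $Z\wedge Z$ with the exchange action, and its geometric fixed points are $Z$. Put
\[
F_gZ=(NZ\wedge S^{-g\tau})^C,\qquad O_gZ=\Sigma(NZ\wedge S^{-g\tau})_{hC}.
\]
There are natural cofibre sequences
\begin{equation}\label{seq}
F_gZ\to Z\xrightarrow{\ \partial\ }O_gZ,\qquad
(NZ\wedge S^{-g\tau})^{hC}\to(NZ)^{tC}\to O_gZ .
\end{equation}
Multiplication by $a$ maps the sequences for $g$ to those for $g-1$. The map $\partial$ factors through the Tate diagonal $Z\to(NZ)^{tC}$, which sends $\beta\in\pi_0Z$ to the image of $N\beta\in\pi_0(NZ)^{hC}$. On a $C$-spectrum induced from the trivial group, $a$ is null.

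Lin's theorem \cite{Lin}, in the form proved in \cite{LNR,NS}, says that the Tate diagonal of a bounded below spectrum is its $2$-completion. We need a version with an explicit $g$ that does not depend on $Z$. The reduction to $Z=H$ follows the pattern of \cite{NS}. The closest earlier result to the first lemma is the computation of $a$-torsion by Hahn and Wilson \cite[Theorem 4.1]{HW}, in a different spectral sequence.

\begin{lem}\label{weight}
For $c\ge1$ and all $j,g$, the map
\[
a^{2c+1}:\Ext^{j,c}(O_gH)\to\Ext^{j,c}(O_{g-2c-1}H)
\]
is zero. Moreover, $\partial_*:A_*\to H_*O_gH$ is injective for $g\ge1$.
\end{lem}

\begin{proof}
\emph{Step 1: the homology.} The $H$-module $H\wedge H$ is a wedge of suspensions of $H$, indexed by the monomials in the $\xi_i$. The Borel $C$-spectrum $H\wedge NH$ is its square over $H$. It is therefore a wedge of induced summands and of one summand $H\wedge S^{i+i\tau}\simeq\Sigma^{2i}H$ for each monomial of degree $i$. Hence
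\[
\pi_*(H\wedge NH)^{tC}=\Lambda[t^{-1}],\qquad \Lambda=\F[t,z_1,z_2,\dots]^\wedge_t .
\]
Here $t$ has degree $-1$, $z_i$ is the external square of $\xi_i$, and the completion is taken degreewise.

The map from $\pi_*(H\wedge NH\wedge S^{-g\tau})^{hC}$ to this ring has image $t^g\Lambda$. Its kernel comes from the induced summands and is killed by $a$. Thus $\Lambda_g=\Lambda[t^{-1}]/t^g\Lambda$ is a subcomodule of $H_*O_gH$, and $a$ maps $H_*O_gH$ into $\Lambda_{g-1}$.

For $g\ge1$ we have $\partial_*1=1\ne0$ in $\Lambda_g$. Every nonzero subcomodule of $A_*$ contains $1$, so $\partial_*$ is injective. It remains to show that $\Lambda_g\to\Lambda_{g-2c}$ is zero on $\Ext^{j,c}_{A_*}(\F,-)$.

\emph{Step 2: the coaction.} With $z_0=1$, put
\[
\Psi(y)=\sum_{i\ge0}z_i\,(y^2+ty)^{2^i},\qquad \psi=\Psi/t .
\]
The generator $y:\RP^\infty\to\Sigma H$ has Hurewicz image $\sum\xi_iy^{2^i}$ in $(H\wedge H)$-cohomology. Its composite with the Tate diagonal is obtained by applying $N$, restricting to the diagonal of $\RP^\infty\times\RP^\infty$, and dividing by $a$. The external square of $y$ restricts to $y^2+ty$, and external squares are additive in Tate cohomology. So the Hurewicz image of this composite is $\psi(y)$.

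The group scheme $\operatorname{Spec}A_*$ consists of the additive series $\gamma(y)=y+\sum_{i\ge1}\gamma_iy^{2^i}$. It acts by continuous ring maps, acts on $y$ and $t$ by substitution, and fixes Hurewicz images. The element $t$ and the coefficients of $\Psi$ generate $\Lambda$ topologically. The action on points of $\Lambda$ is therefore
\[
(t,\psi)\cdot\gamma=(\gamma^{-1}(t),\ \psi\circ\gamma).
\]

\emph{Step 3: a chain homotopy.} Let $\mathcal C(g)$ be the part of internal degree $c$ in the $t$-adically completed cobar complex of $t^g\Lambda$. Its cochains are functions on the nerve of this action groupoid. A unit $\mu$ defines an automorphism of the groupoid by
\[
t\mapsto\mu^{-1}t,\qquad \psi(y)\mapsto\mu^{-1}\psi(\mu y),\qquad \gamma(y)\mapsto\mu^{-1}\gamma(\mu y).
\]
This automorphism expresses the grading, so it multiplies $\mathcal C(g)$ by $\mu^c$.

Take $\mu=1+\varepsilon$, with $\varepsilon$ a formal variable. The additive series $\Theta(y)=t^{-2}\Psi(ty)$ has coefficients in $\Lambda$ and linear coefficient $1$. It has a compositional inverse over $\Lambda$, and we define
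\[
\kappa(y)=\mu y+t\,\Theta^{-1}\big(\mu^{-1}\varepsilon t^{-2}\Psi(\mu y)\big).
\]
This additive series has coefficients in $\Lambda[[\varepsilon/t^2]]$, and its linear coefficient is $\mu+\varepsilon=1$. Since $\Psi$ is additive and $\Psi(t)=0$,
\[
\Psi(\kappa(y))=(1+\mu^{-1}\varepsilon)\Psi(\mu y)=\mu^{-1}\Psi(\mu y),\qquad \kappa(\mu^{-1}t)=t .
\]
Thus $\kappa$ is an arrow from $(t,\psi)$ to its rescaling. It is natural, because $\psi\circ\gamma$ determines $\gamma$ when $t$ is not a zero divisor, as holds in the universal case.

A natural isomorphism gives the usual prism homotopy $h$ on cochains, with $dh+hd=\mu^c-1$. Each term of $h$ evaluates a cochain on a chain with the same initial object, with $\kappa$ inserted and the later arrows rescaled. All these arrows have coefficients that are power series in $\varepsilon/t^2$ with no further poles. So the coefficient of $\varepsilon^c$ in $h$ maps $\mathcal C(g)$ into $\mathcal C(g-2c)$. The coefficient of $\varepsilon^c$ in $\mu^c-1$ is $1$. Hence the inclusion $\mathcal C(g)\subset\mathcal C(g-2c)$ is null-homotopic.

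It follows that $\bigcup_g\mathcal C(g)$ is acyclic. Its quotient by $\mathcal C(g)$ is the cobar complex of $\Lambda_g$ in degree $c$. Therefore $\Ext^{j,c}_{A_*}(\F,\Lambda_g)=H^{j+1}\mathcal C(g)$, and the lemma follows.
\end{proof}

Let $S_j$ be the $j$-th smash power of the fibre of $S\to H$, and put $P_j=S/S_j$. These spectra are connective, and $S_j/S_{j+1}=S_j\wedge H$. A class in $\pi_0Z$ has Adams filtration at least $j$ exactly when it vanishes in $\pi_0(P_j\wedge Z)$.

\begin{lem}\label{layer}
Let $\delta=4Q^2-1$, $0\le i\le q+1$, $2\le b\le\ell$ and $g>\delta$. Then
\[
a^\delta:\pi_i(P_b\wedge F_gH)\to\pi_i(P_{b-1}\wedge F_{g-\delta}H)
\]
is zero.
\end{lem}

\begin{proof}
For $g\ge1$ the sequence $0\to A_*\to H_*O_gH\to H_{*-1}F_gH\to0$ is exact. Hence $\Ext^{j,i+j}(F_gH)=\Ext^{j,i+j+1}(O_gH)$.

Suppose that a class lifts to $\pi_i(S_j/S_b\wedge F_gH)$, where $j\le b-2$. Its image in the $j$-th line of the Adams $E_1$-term is a $d_1$-cycle. By Lemma~\ref{weight}, this cycle becomes a boundary after multiplication by $a^{2(i+j+1)+1}$. We may then change the lift, without changing its image under $S_j/S_b\to P_b$, so that it comes from $S_{j+1}/S_b$.

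Do this for $j=0,\dots,b-2$. The total power of $a$ is at most $(b-1)(2i+2b-1)\le\delta$. The resulting class comes from $S_{b-1}/S_b$, so it vanishes on passing to $P_{b-1}$.
\end{proof}

\begin{thm}\label{lin}
Let $Z$ be a finite spectrum with cells only in dimensions $\ge-q-1$, and let $\beta\in\pi_0Z$. If $\partial\beta$ vanishes in $\pi_0(P_\ell\wedge O_{g_0}Z)$, then $\beta$ has Adams filtration at least $\nu$.
\end{thm}

\begin{proof}
Put $Z_0=Z$. Let $K_j$ be the Postnikov section of $H\wedge Z_j$ in degrees $\le0$, and let $Z_{j+1}$ be the fibre of $Z_j\to K_j$. By the Hurewicz theorem every $Z_j$ is $(-q-1)$-connective. So $K_j$ is a finite wedge of spectra $\Sigma^{-i}H$ with $0\le i\le q+1$. The map $Z_{j+1}\to Z_j$ is zero on homology in degrees $\le0$.

Put $g_j=g_0-4jQ^2$. We claim that for $0\le j\le\nu$ the image of $\beta$ in $\pi_0(P_{\ell-j}\wedge Z)$ lifts to a class
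\[
\beta_j\in\pi_0(P_{\ell-j}\wedge F_{g_j}Z_j).
\]
For $j=0$ this follows from the hypothesis and \eqref{seq}.

Suppose that $\beta_j$ is given and $j<\nu$. The spectrum $F_gK_j$ is a wedge of spectra $\Sigma^{-i}F_{g+i}H$ and of fixed points of induced spectra. By Lemma~\ref{layer}, $a^\delta\beta_j$ maps to zero in $\pi_0(P_{\ell-j-1}\wedge F_{g_j-\delta}K_j)$. The fibre of $NZ_j/NZ_{j+1}\to NK_j$ is induced from $Z_{j+1}\wedge K_j$, so $a$ is null on it. Hence $a^{\delta+1}\beta_j$ lifts to a class $\beta_{j+1}$, proving the claim.

Since $\ell-\nu=\nu$, the image of $\beta$ in $\pi_0(P_\nu\wedge Z)$ comes from $\pi_0(P_\nu\wedge Z_\nu)$. The spectrum $P_\nu$ has a filtration with the $\nu$ quotients $S_i\wedge H$, $0\le i<\nu$. By the K\"unneth formula, each $Z_{j+1}\to Z_j$ is zero on $\pi_0(S_i\wedge H\wedge-)$, so it raises this filtration by one. The composite of $\nu$ such maps is zero on $\pi_0(P_\nu\wedge-)$.
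\end{proof}

\subsection{Sections over manifolds of double points}

To verify the hypothesis of Theorem~\ref{lin}, we use a cohomology theory that agrees with $P_\ell$ in a range and has Thom classes for the bundles we need. Recall that $P_\ell\simeq\Tot_{\ell-1}H^{\wedge(\bullet+1)}$ \cite{MNN}. Replace each term of this cosimplicial $E_\infty$ ring by its Postnikov section in degrees $\le G$, and let $R$ be $\Tot_{\ell-1}$ of the result. It is an $E_\infty$ ring with a ring map $R\to H$. The next lemma uses the usual device for lifting powers of a class, as in Quillen's $F$-isomorphism theorem.

\begin{lem}\label{ring}
\leavevmode
\begin{enumerate}
\item The fibre of $P_\ell\to R$ is $(G-\ell+2)$-connective. In particular $R$ is connective and $\pi_0R=\Z/2^\ell$.
\item For every space $Y$, the $\ell$-th power of the kernel of $R^*Y\to H^*Y$ is zero.
\item For real line bundles $\zeta$, the bundles $L\zeta$ have natural $R$-orientations. Their Euler classes $E(\zeta)$ reduce to $w_1(\zeta)^L$.
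\end{enumerate}
\end{lem}

\begin{proof}
The functor $\Tot_{\ell-1}$ lowers connectivity by at most $\ell-1$, which gives (1). The $\Tot$ filtration is multiplicative and has length $\ell$, which gives (2).

For (3), let $t$ generate $H^1(\RP^\infty)$. The two cofaces send $t^{L_0}$ to $t^{L_0}$ and to $\sum_{i\ge0}\xi_i^{L_0}t^{2^iL_0}$. These agree after truncation, since $L_0>G$. From $E_2$ on, the $\Tot$ spectral sequence consists of commutative $\F$-algebras, so $d_j(z^2)=0$ for every $z\in E_j$. Hence $t^L=(t^{L_0})^{2^\ell}$ lifts to $R^L(\RP^\infty)$.

As $R$ is connective, the lift comes from $\RP^\infty/\RP^{L-1}$. This is the Thom space of $L$ times the universal line bundle. The class is odd on the bottom cell, so it is a Thom class.
\end{proof}

The arithmetic hypothesis enters only through the following lemma. A subscript $\le i$ denotes polynomials of degree at most $i$ in the indicated variable.

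\begin{lem}\label{pade}
Let $n',l'$ be integers and $D'=n'+l'$. Suppose that $\dist(n',b\Z)\ge8$ for some power of two $b\le D'$. Put $v=u+u^2$. Then, for every power of two $h\ge1$,
\[
\F[[u]]=(1+u)^{hl'}\,\F[u]_{\le h(D'-7)}\;+\;\F[v]_{\le h(D'-4)}\;+\;u^{hD'+1}\F[[u]].
\]
\end{lem}

\begin{proof}
Put $c=hD'+1$. Every linear functional on $\F[[u]]/(u^c)$ has the form $f\mapsto\operatorname{Res}(f\Omega u^{-c}\,du)$, where $\Omega$ is defined modulo $u^c$. Suppose that it kills the first two summands. We show that $\Omega=0$.

Vanishing on the first summand means that $\Omega(1+u)^{hl'}\equiv A \pmod{u^c}$, where $\deg A\le7h-1$. We have $dv=du$ and $u^{-c}=v^{-c}(1+u)^c$. So vanishing on the second summand means that $\Omega(1+u)^c\equiv B\pmod{u^c}$, where $B\in\F[v]_{\le4h-1}$. Thus $\deg_uB\le8h-2$ and
\[
A(1+u)^{hn'+1}\equiv B\pmod{u^{hb}} .
\]
Since $(1+u)^{hb}\equiv1$, we may replace $n'$ here by an integer $n_0$ with $8\le|n_0|\le b/2$.

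If $n_0>0$, both sides have degree less than $hb$, so they are equal. Unless $A=0$, the left side has degree at least $8h+1$, which is impossible. If $n_0<0$, the same reasoning gives $A=B(1+u)^{h|n_0|-1}$. Unless $B=0$, this has degree at least $8h-1$, which is again impossible. In both cases $A=0$, and so $\Omega=0$.
\end{proof}

The proof of the next theorem compares external squares with classes supported near the diagonal of $M\times M$. In mod $2$ cohomology this is the classical argument for Wu's formula.

\begin{thm}\label{section}
Let $M$ be a compact smooth $D$-manifold, possibly with boundary. Let $\lambda$ be a real line bundle over $M$ such that $TM=n+(D-n)\lambda$ in $KO(M)$, for some integer $n$. Suppose that $2^r\le D$ and
\[
\dist(n,2^r\Z)\ge48\,Q^3\,4^Q .
\]
Then $(D-q)\lambda$ has a nowhere zero section.
\end{thm}

\begin{proof}
Put $k=D-q$. Let $Z$ be the Spanier--Whitehead dual of the Thom spectrum $M^{-(k-1)\lambda}$, and let $\beta=e((k-1)\lambda)\in\pi_0Z$. The cells of $Z$ have dimension $\ge-q-1$. Set
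\[
n'=\Big\lceil\frac n{pL}\Big\rceil,\qquad l'=\Big\lceil\frac{D-n}{pL}\Big\rceil,\qquad D'=n'+l' .
\]
Then $D\le pLD'<D+2pL$. By \eqref{const}, Lemma~\ref{pade} applies with $b=2^r/(pL)$.

\emph{Step 1: classes that extend from the diagonal.} Let $Y=(M\times M)_{hC}$, and let $\rho:R^*Y\to R^*(M\times BC)$ be restriction to the diagonal. Write $E=E(\tau)$. Let $\mathcal B$ be the degree zero part of $R^*(M\times BC)[E^{-1}]$, and let $I$ be the kernel of its reduction to $H^*(M)[t^{\pm1}]$. Then $2\in I$, and $I^\ell=0$ by Lemma~\ref{ring}. The subgroups
\[
\mathcal B_i=E^{-i}\rho(R^{iL}Y)\subset\mathcal B
\]
increase with $i$ and satisfy $\mathcal B_i\mathcal B_j\subset\mathcal B_{i+j}$.

The bundle $\lambda\times\lambda$ defines a plane bundle $\lambda^{(2)}$ over $Y$. The external square of the Thom class of $L\lambda$, together with the orientation of $L\tau$, orients $L\lambda^{(2)}$. Let $\Xi\in R^{2L}Y$ be its Euler class, and put
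\[
\bar u=E(\lambda)/E,\qquad \bar w=E(\lambda\otimes\tau)/E,\qquad \bar v=\rho(\Xi)/E^2\in\mathcal B_2 .
\]
On the diagonal, $\lambda^{(2)}=\lambda\oplus(\lambda\otimes\tau)$. Since $L$ is a power of two, we get $\bar w\equiv1+\bar u$ and $\bar v\equiv\bar u+\bar u^2$ modulo $I$. Since $R$ is connective and $\dim M\le pLD'$, we have $\bar u^i=0$ for $i>pD'$. In particular $\bar w$ is a unit. We claim that
\begin{equation}\label{gysin}
\bar w^{\,pl'}\bar u^i\in\mathcal B_{pD'+i}\qquad(i\ge0).
\end{equation}

Let $\eta$ be the sum of $pLn'-n$ trivial line bundles and $pLl'-(D-n)$ copies of $\lambda$. Then $TM\oplus\eta=pLn'+pLl'\lambda$ in $KO(M)$. Hence $(TM\oplus\eta)\otimes\tau$ has a Thom class $U$ whose Euler class equals $E^{pD'}\bar w^{\,pl'}$ once $E$ is inverted. Replace $M$ by its interior. The normal bundle of the diagonal is $TM\otimes\tau$. Restrict $U\cdot E(\lambda)^i$ to the Thom space of this subbundle, and pull it back to $Y$ by the Pontryagin--Thom collapse. The resulting class restricts on the diagonal to $E^{pD'+i}\bar w^{\,pl'}\bar u^i$, which proves \eqref{gysin}.

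\emph{Step 2: lifting Lemma~\ref{pade}.} Let $W(-)$ denote the ring of $2$-typical Witt vectors $(b_0,\dots,b_\ell)$. Write $V$ for the shift and $[f]=(f,0,\dots,0)$. The ghost map
\[
W(\mathcal B)\to\mathcal B,\qquad (b_j)\mapsto\sum_{j=0}^{\ell}2^jb_j^{\,2^{\ell-j}},
\]
is a ring homomorphism. It kills $W(I)$, because $j+2^{\ell-j}\ge\ell$. So it factors through $W(\mathcal B/I)$. Composing with the map induced by $u\mapsto\bar u$ gives a homomorphism $\omega:W(\F[[u]])\to\mathcal B$. It satisfies
\[
\omega(V^j[f])=2^j\tilde f^{\,p/2^j}
\]
for any $\tilde f\in\mathcal B$ that lifts the image of $f$ in $\mathcal B/I$.

We have $V^j[f+f']\equiv V^j[f]+V^j[f']$ modulo the image of $V^{j+1}$. By induction on $j$, every Witt vector is therefore a sum of terms $V^j[f]$ in which $f$ lies in one of the three summands of Lemma~\ref{pade}, with $h=2^j$. In the three cases, $\omega(V^j[f])$ is respectively
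\begin{itemize}
\item $\bar w^{\,pl'}$ times an integer polynomial in $\bar u$ of degree at most $p(D'-7)$;
\item an integer polynomial in $\bar v$ of degree at most $p(D'-4)$;
\item a multiple of $\bar u^{\,pD'+1}=0$.
\end{itemize}
By \eqref{gysin} and $\bar v\in\mathcal B_2$, all of these lie in $\mathcal B_{p(2D'-7)}$. Apply this to $[v^{D'-3}]$ and put $c=p(D'-3)$. We obtain $\bar v^{\,c}\in\mathcal B_{2c-p}$.

Thus there is $z\in R^*Y$ such that $\rho(\Xi^c-E^pz)$ is killed by a power of $E$. The group $C$ acts freely off the diagonal, so $R^*(Y,M\times BC)$ vanishes in degrees above $2D$. Consequently
\begin{equation}\label{div}
\Xi^c-E^pz\quad\text{is killed by a power of }E .
\end{equation}

\emph{Step 3: the Adams filtration of $\beta$.} The groups $\pi_*(R\wedge NZ)^{hC}$ are the $R$-cohomology of $Y^{-(k-1)\lambda^{(2)}}$, and the image of $N\beta$ in them is the Euler class of $(k-1)\lambda^{(2)}$. Since $cL<D-pL\le k-1$, this class is a multiple of $\Xi^c$.

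The class $E$ is $a^L$ times an invertible Thom class, and $L\ge g_0$. By \eqref{div}, the image of $N\beta$ is the sum of a multiple of $a^{g_0}$ and an $a$-power torsion class. The torsion class vanishes in $\pi_0(R\wedge NZ)^{tC}$. The multiple of $a^{g_0}$ vanishes in $\pi_0(R\wedge O_{g_0}Z)$, by the second sequence in \eqref{seq} formed with $R\wedge NZ$. Hence $\partial\beta$ vanishes in $\pi_0(R\wedge O_{g_0}Z)$.

The spectrum $O_{g_0}Z$ is $(-2q-1-g_0)$-connective. By Lemma~\ref{ring}(1) and the choice of $G$, the map
\[
\pi_0(P_\ell\wedge O_{g_0}Z)\to\pi_0(R\wedge O_{g_0}Z)
\]
is injective. Theorem~\ref{lin} now shows that $\beta$ has Adams filtration at least $\nu$.

\emph{Step 4: one more copy of $\lambda$.} Let $\theta\in\pi^0(M)$ be the transfer of $1$ from the double cover associated with $\lambda$. The bundle $\lambda$ is trivial on this cover, so the projection formula gives $\theta\,e(\lambda)=0$.

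Multiplication by $\theta$ is a self-map of $Z$. It induces multiplication by $2$ on $H\Z\wedge Z$, because $\theta$ maps to $2\in H^0(M;\Z)$. So the integral homology of its cofibre $Z/\theta$ is killed by $2$. It follows that $H^*(Z/\theta)$ has no $Sq^1$-homology and that $\pi_0(Z/\theta)$ is a finite $2$-group. Since $2\nu>q+3$, Theorem~\ref{classical}(2) shows that $\beta$ vanishes in $\pi_0(Z/\theta)$. Thus $\beta=\theta\beta'$ for some $\beta'$, and
\[
e(k\lambda)=e(\lambda)\,\theta\,\beta'=0 .
\]
The hypothesis implies $D>2q+2$, that is, $D<2(k-1)$. Theorem~\ref{classical}(1) gives the section.
\end{proof}

\subsection{Approximation with width below $2n$}

We now apply Theorem~\ref{section} to the double points of an arbitrary target map.

\begin{thm}\label{main}
Let $1\le m<2n$ and $q\ge1$, and suppose that
\[
\Delta(n,m)\ge48\,(q+5)^3\,4^{q+5}.
\]
Then $w(n,m)\le2n-q$. Consequently $w_\sigma(n,m)\le2n-q+\alpha$ for all the activations in Theorem~\ref{hwang}.
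\end{thm}

\begin{proof}
Put $D=2n-m$ and $k=D-q$, so that $m+k=2n-q$. Since $n\ge\Delta(n,m)\ge2q+3$, we have $2(m+k)\ge3(n+1)$.

Embed $[0,1]^n$ smoothly in $S^n$, extend the target continuously, and triangulate $S^n$. Piecewise linear maps are dense. By Theorem~\ref{embed}(2), it suffices to show that $(f,0):S^n\to\R^{m+k}$ is a uniform limit of embeddings for every piecewise linear $f:S^n\to\R^m$. We verify the criterion of Theorem~\ref{embed}(1) and use its notation.

The set $X_f$ is the complement of an invariant subpolyhedron of $S^n\times S^n$. It therefore has a compact equivariant deformation retract $X_0$. Choose $0<\varepsilon<2$ so small that $X_0$ lies in
\[
X^\varepsilon=\{(x,y)\in S^n\times S^n:|x-y|\ge\varepsilon\}.
\]
This is a compact smooth manifold with boundary, on which the involution is free. Pushing close points apart along their great circle gives an equivariant retraction $X\to X^\varepsilon$.

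Equivariant maps $X^\varepsilon\to\R^m$ are sections of $m\lambda$ over $X^\varepsilon/C$, where $\lambda$ is the line bundle of the double cover. Choose a smooth one, $\varphi$, that is transverse to zero, also on the boundary. Take it so close to $f(x)-f(y)$ that
\begin{equation}\label{close}
|\varphi(x,y)-(f(x)-f(y))|<|f(x)-f(y)|\qquad\text{on }X_0 .
\end{equation}
Then $M=\varphi^{-1}(0)/C$ is a compact $D$-manifold with normal bundle $m\lambda$. The inclusion $S^n\times S^n\subset\R^{n+1}\times\R^{n+1}$ gives
\[
TM\oplus m\lambda\oplus1\oplus\lambda\cong(n+1)(1\oplus\lambda).
\]
Hence $TM=n+(D-n)\lambda$ in $KO(M)$.

By Theorem~\ref{section}, $k\lambda$ has a nowhere zero section over $M$. Extend it to an equivariant map $\chi:X^\varepsilon\to\R^k$. The pair $(\varphi,\chi)$ has no zero. Normalizing it and composing with the retraction gives an equivariant map $X\to S^{m+k-1}$.

By \eqref{close}, the straight-line homotopy from $(\varphi,\chi)$ to $(f(x)-f(y),0)$ avoids zero on $X_0$. Since $X_0$ is an equivariant deformation retract of $X_f$, the required homotopy exists on $X_f$. This proves the bound on $w(n,m)$, and Theorem~\ref{hwang} gives the rest.
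\end{proof}

\begin{rem}[Size of the saving]\label{size}
Taking the largest admissible $q$ gives, as $\Delta=\Delta(n,m)\to\infty$,
\[
w_\sigma(n,m)\le2n-\tfrac12\log_2\Delta+O(\log\log\Delta).
\]
All but $o(B)$ integers $n\le B$ have $\Delta(n,n)\ge B/\log B$. Likewise, all but $o(B^2)$ pairs with $m<2n\le2B$ have $2n-m\ge B/\log B$ and $\Delta(n,m)\ge(2n-m)/\log B$. In both cases
\[
w_\sigma(n,m)\le2n-\big(\tfrac12-o(1)\big)\log_2n .
\]
\end{rem}

\subsection{Approximation by periodic CNNs}

One spare site allows a periodic CNN to imitate a fully connected network. The factorization of long filters into short ones, used below, is due to Zhou \cite{Zhou} and is also used in \cite{Liu}.

\begin{thm}\label{cnn}
Let $d\ge\max\{4,w_\relu(n,m)+1\}$. For every matrix $A\in\R^{n\times d}$ and every continuous $f:\R^n\to\R^m$, periodic CNNs of period $d$ approximate $x\mapsto f(Ax)$ uniformly on compact sets. In particular, under the hypothesis of Theorem~\ref{main}, every period $d\ge2n-q+2$ suffices. Conversely, a period $d\ge n$ with this approximation property satisfies $d\ge w_\relu(n,m)$.
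\end{thm}

\begin{proof}
A periodic CNN is a ReLU network of width $d$, which gives the converse.

\emph{Step 1: basic operations.} Index the sites by $\Z/d$, with the first site numbered $0$. Let $\mathcal S$ be the set of maps $\R^d\to\R^d$ that, on each compact set, are uniform limits of maps $h^{(J)}-c\mathbf1$ with $c\in\R$. A multiple of $\mathbf1$ can be absorbed in the next bias. So $\mathcal S$ is closed under composition, and also under locally uniform limits.

A sufficiently negative constant bias makes ReLU act as the identity on a compact set. Real polynomials are products of factors of degree at most two, so $\mathcal S$ contains all circulant matrices. Varying the bias at site $0$ gives translation of that coordinate, ReLU in that coordinate, and the projection $\Pi$ that sets it to zero. Conjugating by powers of the cyclic shift $S$ gives these operations at every site.

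\emph{Step 2: linear maps.} Let $V=\{x:x_0=0\}$. The linear maps $B:V\to V$ with $B\Pi\in\mathcal S$ form a closed semigroup. It contains $1+cB_j$ for all real $c$, where $B_j=\Pi S^j|_V$. It therefore contains every $\exp(cB_j)$, and hence the connected group whose Lie algebra is generated by the $B_j$.

Give $V$ the nondegenerate symmetric form $\langle x,y\rangle=\sum x_iy_{-i}$. For $i,j\ne0$ we have $B_iB_jx=B_{i+j}x-x_{-j}e_i$, so
\[
[B_i,B_j]x=\langle e_i,x\rangle e_j-\langle e_j,x\rangle e_i .
\]
These maps span $\mathfrak{so}(V)$. The map $B_1$ is nonzero, self-adjoint and traceless. Since $\dim V\ge3$, the self-adjoint traceless maps form an irreducible $\mathfrak{so}(V)$-module. Also $B_0=1$. So the Lie algebra is $\mathfrak{gl}(V)$, and the semigroup contains every $B$ with $\det B\ge0$.

\emph{Step 3: the network.} We have $n,m\le w_\relu(n,m)<d$. After an arbitrarily small change of $A$, its kernel contains a vector $z$ with no vanishing discrete Fourier coefficient. There is an invertible circulant $T$ with $Tz=e_0$. Then $A=A'\Pi T$ for a linear map $A':V\to\R^n$.

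Approximate $f$ on the relevant compact set by a ReLU network of width at most $d-1$, precompose with $A'$, and pad all layers, including the output, to dimension $d-1$. Going through the layers in order, exchange two neurons where necessary to make each determinant nonnegative. By Steps 1 and 2, this network composed with $\Pi T$ belongs to $\mathcal S$. Its coordinate $0$ is zero. Reading the outputs as differences $h_i^{(J)}-h_0^{(J)}$ removes the constant $c\mathbf1$.
\end{proof}

\begin{rem}[Scalar outputs]
Since $w_\relu(n,1)=n+1$ \cite{HS}, every continuous function of at most $d-2$ linear variables can be approximated. The impossibility statement for this range in \cite{Liu}, whose proof assumes an additional lattice condition, therefore does not hold for the class of all periodic CNNs.
\end{rem}

\subsection{A concrete example}

Take $n=m=3\cdot2^j$, so that $\Delta(n,n)=2^j$. For $j=0$ the minimal ReLU width is exactly $2n$ \cite{CW}. As $j\to\infty$, Theorem~\ref{main} gives
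\[
w_\relu(n,n)\le2n-\frac j2+O(\log j).
\]
For $j=100$ we may take $q=34$, because $48\cdot39^3\cdot4^{39}<2^{100}$. Then ReLU width $2n-33$ and period $2n-32$ suffice.

\paragraph{Summary.}
The double point manifold of every map from $n$ to $m$ variables has stable tangent bundle $n+(n-m)\lambda$. When $\Delta(n,m)$ is large, this alone forces the obstruction to vanish for about $\frac12\log_2\Delta(n,m)$ dimensions below general position. Fully connected networks and periodic CNNs both gain that many units of width.

\section{Further Questions and Future Work}

\begin{itemize}
\item \textbf{The order of the saving.}
We have no matching lower bound. For typical $n$, is $2n-w(n,n)$ of order $\log n$, or does it grow like a power of $n$? Theorem~\ref{lin} loses only a polynomial in $q$. The exponential loss comes from the Thom classes in Lemma~\ref{ring} and from the Witt vector step.

\item \textbf{Moderate dimensions.}
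Our constants are large, and we have not optimized them. For a given $q$, what is the least $n$ with $w(n,n)\le2n-q$?

\item \textbf{Depth.}
The proof gives no useful bound on depth. How deep must a network of width $2n-q$ be to approximate a H\"older map to a given accuracy?
\end{itemize}

\end{document}
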